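\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ld}{\mathtt{L}}
\newcommand{\SM}{\mathtt{SM}}
\newcommand{\sfat}{\mathtt{sfat}}
\newcommand{\N}{\mathtt{N}}
\newcommand{\Sz}{\mathtt{S}}
\newcommand{\IPM}{\mathrm{IPM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{The Optimal Round Complexity of\\ Sequential Synthetic Data Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds a generator needs to fool a discriminator to accuracy $\eps$. For a discriminating class of dual Littlestone dimension $\ell$, Bousquet, Livni and Moran placed this number between $\ell/2$ and $O(\ell\eps^{-2}\log(\ell/\eps))$, and asked to close the gap in $\eps$. We show that it always lies between $\Omega(\ell\log(1/\eps))$ and $O(\ell\,\eps^{-2\ell/(\ell+1)})$, and that for every $\ell$ both bounds are attained up to universal constants. We also identify the exponent of $1/\eps$ for each individual class.
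\end{abstract}

\section{Introduction}

In sequential synthetic data generation, a generator tries to imitate an unknown distribution $p^\star$ on a domain $\X$. Its opponent, the discriminator, knows $p^\star$ and has a class $\D$ of binary tests. In each round the generator proposes a distribution $q$. If the expectations of some test under $q$ and $p^\star$ differ by more than $\eps$, the discriminator reveals one such test and the sign of the difference. Otherwise the generator wins. \citet{blm} introduced this game as an abstraction of generative adversarial training and of iterative methods for private data release. The number of rounds that the best generator needs is the \emph{round complexity} of $\D$.

\citet[Theorem 2]{blm} proved that if $\D$ has dual Littlestone dimension $\ell$ and $\eps<1/2$, then the round complexity is at least $\ell/2$ and at most $O(\ell\eps^{-2}\log(\ell/\eps))$. They posed the gap in $\eps$ as an open problem.
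\begin{center}
How does the round complexity of a class of dimension $\ell$ depend on $\eps$?
\end{center}
Their generator is built from a no-regret learner. The optimal regret bound of \citet{alln} removes the logarithm. A worst-case regret bound can give no more, because the regret over $n$ rounds is $\Omega(\sqrt{\ell n})$ for every class of dimension $\ell$ \citep{bps}. For the same reason, regret cannot tell apart two classes of equal dimension. This raises a second question.
\begin{center}
Which property of a given class determines the exponent of $1/\eps$ in its round complexity?
\end{center}
We answer both questions.
\begin{itemize}
\item[(i)] Every class of dual Littlestone dimension $\ell$ can be fooled in $O(\ell\,\eps^{-2\ell/(\ell+1)})$ rounds, with a universal constant. In particular, the rate $\eps^{-2}$ is not the correct one for any fixed class.
\item[(ii)] For every $\ell$, a single class matches this bound at all accuracies. We also raise the general lower bound to $\Omega(\ell\log(1/\eps))$, which another class matches.
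\item[(iii)] For every infinite class of finite dimension, the round complexity grows with the same exponent as the number of points needed to support an $\eps$-accurate synthetic distribution.
\end{itemize}

Our starting point is the sequential minimax dimension of \citet{rst}. Their agnostic learner is built on an intermediate learner, which cuts a version space by loss thresholds and counts the rounds in which its mixed strategy exceeds a threshold. We observe that a generator needs only this intermediate guarantee, and that it is polynomially cheaper than low regret. To bound the dimension, we use a minimax argument to pass to binary trees, and then we build a small sequential cover of the convex hull of a Littlestone class. As in the work of \citet{blm}, we place no limit on computation.

\subsection{Related Works}

On a finite domain, multiplicative weights fools any class in $O(\eps^{-2}\log|\X|)$ rounds. This fact underlies the private mechanisms of \citet{hr} and \citet{gru}. \citet{blm} treated infinite domains by using the Littlestone dimension \citep{littlestone} and the agnostic learner of \citet{bps}. To our knowledge, the best previous bounds in terms of $\ell$ were $\Omega(\ell)$ and $O(\ell/\eps^2)$.

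The exponent $2h/(h+1)$ is familiar from the batch theory of classes of VC dimension $h$. It governs the size of $\eps$-approximations \citep{mww}, the entropy of convex hulls \citep{bp,vw,carl}, and the $\gamma$-VC dimension in boosting \citep{aghm}; see \citet{clz} for recent work on the latter. Those results concern a set of points or a measure that is fixed in advance. Here the tests arrive adaptively, and finite VC dimension does not suffice for any finite bound. Our Theorem \ref{thm:hull} is a sequential counterpart of the convex hull bounds. Like them, it applies Maurey's sampling argument at many scales. In place of nets it uses the fractional covers of \citet{alln}.

Two other ingredients have close precedents. Minimax theorems for games of finite sequential dimension are due to \citet{hlm} and \citet{dg}, and we prove the version we need. \citet{bgmm} bound the value of an online game arising in convex optimization by the sequential fat-shattering dimension of \citet{rakhlin}, under a minimax assumption. The last inequality of our Theorem \ref{thm:sandwich} is a comparison of the same kind, arranged so that it loses no logarithm in our application.

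\section{Preliminaries}

\subsection{Notation}

Let $\X$ be a measurable space and let $\D$ be a class of measurable functions $d:\X\to\{0,1\}$, called tests. We assume that $1-d\in\D$ whenever $d\in\D$. Adding complements changes neither the game nor the dimensions defined in Section \ref{sec:dims}. Let $\Delta$ be the set of probability measures on $\X$, and let $\Delta_f$ be the set of finite mixtures of Dirac measures $\delta_x$. We write $p(d)=\E_{x\sim p}[d(x)]$ and $\IPM(p,q)=\sup_{d\in\D}|p(d)-q(d)|$. Two points are \emph{equivalent} if no test separates them. We write $[n]=\{1,\dots,n\}$ and $\binom{n}{\le R}=\sum_{i\le R}\binom ni$. We use the bound $\binom{n}{\le R}\le(n+1)^R$ and, for $0<\theta\le1$,
\begin{equation}\label{eq:binom}
\binom{n}{\le R}\le\theta^{-R}(1+\theta)^n\le\theta^{-R}e^{\theta n}.
\end{equation}

\subsection{Sequential Synthetic Data Generation}

Both players know $\D$ and $\eps$. Only the discriminator knows the target $p^\star\in\Delta$. In round $t$, the generator proposes $q_t\in\Delta$ as a function of the earlier replies. If $\IPM(p^\star,q_t)\le\eps$, the game ends. Otherwise the discriminator \emph{rejects} the proposal by returning any $d_t\in\D$ with $p^\star(d_t)>q_t(d_t)+\eps$. The value $p^\star(d_t)$ is not revealed.

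\begin{definition}[Round complexity \citep{blm}]
$\N(\D,\eps)$ is the least $N$ such that some deterministic generator is rejected at most $N$ times, for every target and every discriminator.
\end{definition}

Counting the final, winning round would add one to $\N(\D,\eps)$.

\subsection{Combinatorial dimensions}\label{sec:dims}

A $Z$-valued tree of depth $n$ is a sequence of maps $z_t:\{\pm1\}^{t-1}\to Z$ for $t\in[n]$. When the path $\sigma\in\{\pm1\}^n$ is clear, we write $z_t$ for $z_t(\sigma_{<t})$. We need the Littlestone dimension for partial functions, as in \citet{ahhm}.

\begin{definition}[Littlestone dimension \citep{littlestone}]
A class $\F$ of partial functions from $Z$ to $\{0,1\}$ shatters a tree if, for every path $\sigma$, some $f\in\F$ satisfies $f(z_t)=(1+\sigma_t)/2$ for all $t$. The dimension $\Ld(\F)$ is the supremum of the depths of shattered trees, with $\Ld(\emptyset)=-1$. The dual Littlestone dimension of $\D$ is $\ell=\Ld(\X)$, where each $x\in\X$ is viewed as the function $d\mapsto d(x)$ on $\D$.
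\end{definition}

\begin{definition}[Sequential fat-shattering dimension \citep{rakhlin}]
For $\alpha>0$, a $(\D\times\mathbb R)$-valued tree $(d_t,s_t)$ is $\alpha$-shattered if, for every path $\sigma$, some $p_\sigma\in\Delta$ satisfies $\sigma_t(p_\sigma(d_t)-s_t)\ge\alpha$ for all $t$. We write $\sfat_\alpha(\Delta)$ for the supremum of the depths of such trees.
\end{definition}

Note that $\sfat_\alpha(\Delta)=0$ for $\alpha>1/2$. Throughout, we assume $1\le\ell<\infty$ and set
\[
r=\frac{2\ell}{\ell+1}.
\]

A \emph{predictor} reads a sequence $z_1,\dots,z_n$ and outputs in round $t$ a real number that depends only on $z_1,\dots,z_t$. We use the following predictors of \citet{bps}. Given a class $\F$ of finite dimension and a set $I\subseteq[n]$, the \emph{expert} $e^I$ starts with $V=\F$. In round $t$, let $V_b=\{f\in V:f(z_t)=b\}$. The \emph{default label} is the $b\in\{0,1\}$ that maximizes $\Ld(V_b)$, with ties going to $0$. If $t\notin I$, the expert outputs the default label $b$ and keeps $V$. If $t\in I$, it \emph{flips}: it outputs $1-b$ and replaces $V$ by $V_{1-b}$.

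\begin{lemma}[Experts]\label{lem:experts}
For every $f\in\F$ and every sequence $z_1,\dots,z_n$, some expert $e^I$ with $|I|\le\Ld(\F)$ outputs $f(z_t)$ in every round in which $f(z_t)$ is defined.
\end{lemma}

\begin{proof}
If $V\ne\emptyset$, then $V_0$ and $V_1$ cannot both have dimension $\Ld(V)$. So a flip lowers $\Ld(V)$. Flip exactly when $f(z_t)$ is defined and differs from the default label. Then $f$ stays in $V$, and there are at most $\Ld(\F)$ flips.
\end{proof}

\begin{lemma}[Guessing]\label{lem:guess}
Let $\sigma\in\{\pm1\}^n$ be uniform and let $\omega$ be independent of $\sigma$. Consider at most $K$ rules, each of which guesses every $\sigma_t$ from $(\omega,\sigma_{<t})$. If, with probability at least $1/2$, some rule is right in at least $3n/4$ rounds, then $n\le8\ln(2K)$.
\end{lemma}

\begin{proof}
The number of correct guesses of one rule is $\mathrm{Binomial}(n,1/2)$. Hoeffding's inequality and a union bound give $1/2\le Ke^{-n/8}$.
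\end{proof}

\section{A Minimax Dimension for Generators}

A rejection tells the generator that the target satisfies a linear inequality. Accordingly, a \emph{cut} is a pair $a=(d,s)\in\D\times[0,1]$, and the \emph{violation} of $a$ by $p$ is $a(p)=s-p(d)$. For $V\subseteq\Delta$, let $V_a=\{p\in V:a(p)\le0\}$.

\begin{definition}[Sequential minimax dimension, after \citet{rst}]\label{def:sm}
Fix $\eps>0$. A set $V\subseteq\Delta$ has depth $0$ if it is nonempty. It has depth $k+1$ if, for every $q\in\Delta_f$, there is a cut $a$ such that $a(q)\ge\eps$ and $V_a$ has depth $k$. For nonempty $V$, let $\SM_\eps(V)$ be the supremum of its depths.
\end{definition}

By induction, a set of depth $k+1$ also has depth $k$. Definition \ref{def:sm} is the recursive form of the dimension of \citet{rst} for the following learning problem. There is one instance, the labels are the tests, and the loss is $1-p(d)$. The hypotheses are the members of $V$, and the learner plays finitely supported measures on $\X$. The underlying tree has one edge for each possible proposal. Our first theorem relates it to the game and to binary trees.

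\begin{theorem}[Rounds and Dimensions]\label{thm:sandwich}
For all $\alpha>\eps>0$,
\[
\sfat_\alpha(\Delta)\;\le\;\N(\D,\eps)\;\le\;\SM_\eps(\Delta)\;\le\;4\sum_{j\ge0}(j+2)\,2^j\,\sfat_{2^{j-3}\eps}(\Delta).
\]
The middle inequality is achieved by a generator whose proposals lie in $\Delta_f$. Moreover, every randomized generator can be forced to suffer at least $\frac12\sfat_\alpha(\Delta)$ rejections in expectation.
\end{theorem}

The generator behind the middle inequality is the minimax Standard Optimal Algorithm of \citet{rst}. It needs no side information, because each rejection supplies its own threshold. The difficulty in the last inequality is that a generator must commit to one distribution before it sees the test, whereas binary trees describe a learner that sees the test first. The proof is in Appendix \ref{app:sandwich}.

\section{Bounding the Round Complexity}

Our main result determines the largest and the smallest round complexity of a class of dimension $\ell$.

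\begin{theorem}[Optimal Round Complexity]\label{thm:main}
There are universal constants $c,C>0$ with the following property. For every class $\D$ of dual Littlestone dimension $\ell\ge1$ and every $\eps\in(0,1/2)$,
\[
\ell\left\lceil\log_4\frac1{2\eps}\right\rceil\;\le\;\N(\D,\eps)\;\le\;C\,\ell\,\eps^{-\frac{2\ell}{\ell+1}}.
\]
For every $\ell\ge1$, there are classes $\D_\ell^-$ and $\D_\ell^+$ of dual Littlestone dimension $\ell$ such that, for all $\eps\in(0,1/2)$,
\[
\N(\D^-_\ell,\eps)\le\ell\left\lceil\log_2\frac1{2\eps}\right\rceil
\qquad\text{and}\qquad
\N(\D^+_\ell,\eps)\ge c\,\ell\,\eps^{-\frac{2\ell}{\ell+1}}.
\]
\end{theorem}

Thus the worst-case round complexity is $\Theta(\eps^{-1})$ for $\ell=1$, $\Theta(\eps^{-4/3})$ for $\ell=2$, and $\Theta(\eps^{-3/2})$ for $\ell=3$. It is of order $\ell/\eps^2$ exactly when $\log(1/\eps)=O(\ell)$. The class $\D^-_\ell$ consists of the coordinates of a cube, and $\D^+_\ell$ consists of hyperplanes over finite fields. We prove both lower bounds by bounding $\sfat_\alpha(\Delta)$ from below, so up to a factor of two they also hold for randomized generators. The lower bounds and the two examples are in Appendix \ref{app:lower}.

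The upper bound rests on the following estimate for the convex hull of a Littlestone class.

\begin{theorem}[Convex Hulls]\label{thm:hull}
There is a universal constant $A$ such that $\sfat_\alpha(\Delta)\le A\,\ell\,\alpha^{-r}$ for all $\alpha>0$.
\end{theorem}

To prove it, we approximate single points by random experts, and then approximate distributions by combinations of these experts. Once a sequence $d_1,\dots,d_n$ is fixed, we identify a point $x$, a distribution $p$ and a predictor $g$ with the vectors $(d_t(x))_t$, $(p(d_t))_t$ and $(g_t)_t$. We put $\|v\|^2=\frac1n\sum_tv_t^2$. For binary vectors, $\|v-v'\|^2$ is the normalized Hamming distance, so it satisfies the triangle inequality.

\begin{lemma}[Random Experts]\label{lem:random}
For every $n$, there is a distribution $\nu$ on finitely many binary predictors with the following property. If $e_1,\dots,e_M$ are drawn independently from $\nu$, then for every sequence $d_1,\dots,d_n$ and every $x\in\X$,
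\[
\E\min_{m\le M}\|e_m-x\|^2\le11\,M^{-1/\ell}.
\]
\end{lemma}

Lemma \ref{lem:random} is a form of the fractional covering bound of \citet{alln}. Appendix \ref{app:random} gives a short proof.

\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}

In a batch chaining argument, each element of a fine net has a known parent in a coarser net. In our setting the nearest coarse expert depends on tests that have not yet arrived. Recording the parents would cost a logarithmic factor. We avoid this cost with a multilevel estimator in the style of \citet{giles}. Its value depends on how often each expert is used, but not on how fine and coarse experts are paired.

\begin{lemma}[Covering the Convex Hull]\label{lem:cover}
For all integers $n,k\ge1$, there is a random family $\G$ of at most $e^{100\ell k}$ predictors such that, for every sequence $d_1,\dots,d_n$ and every $p\in\Delta$,
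\[
\E\min_{g\in\G}\|g-p\|^2\le352\,k^{-1-1/\ell}.
\]
\end{lemma}

\begin{proof}
Let $M_j=2^{j\ell}$. Choose $J\ge0$ with $M_J\le k<M_{J+1}$, and set $L=J+\lceil\log_2k\rceil$. Define sample sizes
\[
k_{J-i}=4^ik\quad(0\le i\le J),\qquad k_{J+i}=\lceil(2/3)^ik\rceil\quad(1\le i\le L-J).
\]
Draw $e_1,\dots,e_{M_L}$ independently from $\nu$. Let $\G$ consist of all predictors
\[
\sum_{j=0}^L\frac1{k_j}\Big(\sum_{m\in A_j}e_m-\sum_{m\in B_j}e_m\Big),
\]
where $B_0=\emptyset$ and all the other $A_j$ and $B_j$ are multisets of $k_j$ elements of $[M_j]$.

\emph{Size.} The number of multisets of $K$ elements of $[M]$ is at most $\binom{M+K}{K}$. Its logarithm is at most $M\ln(e(1+K/M))$, which is increasing in $M$. It is also at most $K\ln(e(1+M/K))$.

At level $j=J-i$ we have $M_j\le2^{-i}k$, so the first bound is at most
\[
2^{-i}k\ln(e(1+8^i))\le2^{-i}(2+3i)k.
\]
These terms sum to at most $10k$. At level $j=J+i$ we have $(2/3)^ik\ge1/2$, and hence $k_j\le2(2/3)^ik$. Also $M_j/k_j\le2^{i\ell}(3/2)^i\le3^{i\ell}$. So the second bound is at most $3i\ell k_j\le6i(2/3)^i\ell k$. These terms sum to at most $36\ell k$. There are at most two multisets per level, so $\ln|\G|\le92\ell k$.

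\emph{Error.} Fix the sequence and $p$. Let $\pi_j(x)$ be the predictor among $e_1,\dots,e_{M_j}$ that is nearest to $x$, with ties going to the smallest index. Put $\pi_{-1}(x)=0$. These maps depend on $x$ only through $(d_t(x))_t$, so they are measurable. By Lemma \ref{lem:random} and the triangle inequality,
\begin{equation}\label{eq:levels}
\E\|\pi_j(x)-x\|^2\le11\cdot2^{-j},\qquad\E\|\pi_j(x)-\pi_{j-1}(x)\|^2\le33\cdot2^{-j}.
\end{equation}
For $j=0$ the second bound is trivial. Draw independent points $x_{j,h}\sim p$ and set
\[
\hat g=\sum_{j=0}^L\frac1{k_j}\sum_{h=1}^{k_j}\big(\pi_j(x_{j,h})-\pi_{j-1}(x_{j,h})\big).
\]
Every outcome of $\hat g$ belongs to $\G$. Given the experts, the summands are independent, and the mean of $\hat g$ telescopes to $\E_{x\sim p}[\pi_L(x)]$. We split the squared error into bias and variance, apply Jensen's inequality to the bias, and average over the experts using \eqref{eq:levels}. This gives
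\[
\E\|\hat g-p\|^2\le11\cdot2^{-L}+\sum_{j=0}^L\frac{33\cdot2^{-j}}{k_j}
\le\frac{2^{-J}}{k}\Big(11+33\sum_{i\ge0}2^{-i}+33\sum_{i\ge1}(3/4)^i\Big)=\frac{176\cdot2^{-J}}k.
\]
Finally, $k<M_{J+1}$ implies $2^{-J}\le2k^{-1/\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
We may assume $\alpha\le1/2$. Let $(d_t,s_t)$ be an $\alpha$-shattered tree of depth $n\ge1$. Apply Lemma \ref{lem:cover} with $k=\lceil(2816/\alpha^2)^{\ell/(\ell+1)}\rceil$, so that its error bound is at most $\alpha^2/8$. Draw a uniform path $\sigma$ independently of $\G$, and run the predictors on the tests along this path.

By Markov's inequality, with probability at least $1/2$ some $g\in\G$ has $\|g-p_\sigma\|^2\le\alpha^2/4$. Such a $g$ satisfies $|g_t-p_\sigma(d_t)|<\alpha$ in at least $3n/4$ rounds. In each of these rounds, $\operatorname{sign}(g_t-s_t)=\sigma_t$. For each member of $\G$, this guess is determined by $\G$ and $\sigma_{<t}$. Lemma \ref{lem:guess} gives $n\le8(100\ell k+1)$. Since $k\le2817\alpha^{-r}$, the theorem follows.
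\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
If $\ell\ge2$, then $4/3\le r\le2$. Theorems \ref{thm:sandwich} and \ref{thm:hull} give
\[
\N(\D,\eps)\le4A\ell\sum_{j\ge0}(j+2)2^j(2^{j-3}\eps)^{-r}\le256A\,\ell\,\eps^{-r}\sum_{j\ge0}(j+2)2^{-j/3},
\]
and the last series converges. If $\ell=1$, this argument would lose logarithmic factors. For that case, Appendix \ref{app:one} gives a direct generator with at most $5/\eps$ rejections.
\end{proof}

\section{Round Complexity and the Size of Synthetic Data}

Theorem \ref{thm:main} shows that classes of the same dimension can have very different round complexities. A finite class is always at the easy end. After we identify equivalent points, $\Delta$ is a simplex with some finite number $m$ of vertices. The generator can propose the centroid $q$ of the remaining region and, on a reply $d$, keep the part where $p(d)\ge q(d)$. The region always contains $(1-\eps)p^\star+\eps\Delta$. Each rejection removes at least a $1/e$ fraction of its volume \citep{grunbaum}, so there are $O(m\log(1/\eps))$ rejections.

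For an infinite class, the exponent is determined by a quantity that involves no interaction.

\begin{definition}[Synthetic data size]
$\Sz(\D,\eps)$ is the least $k$ such that every $p\in\Delta$ satisfies $\IPM(p,q)\le\eps$ for some mixture $q$ of at most $k$ Dirac measures.
\end{definition}

\begin{theorem}[The Exponent of a Class]\label{thm:class}
Let $\D$ be an infinite class of finite dual Littlestone dimension $\ell$. Then
\[
\limsup_{\eps\to0}\frac{\log\N(\D,\eps)}{\log(1/\eps)}=\limsup_{\eps\to0}\frac{\log\Sz(\D,\eps)}{\log(1/\eps)}\in\Big[1,\frac{2\ell}{\ell+1}\Big].
\]
\end{theorem}

The proof is in Appendix \ref{app:class}. The theorem lets us transfer results from discrepancy theory to the game. For example, suppose that $\D$ induces $O(n^h)$ patterns on any $n$ points, where $h>1$. Then $\Sz(\D,\eps)\le\eps^{-2h/(h+1)-o(1)}$ \citep{mww}. The same bound therefore holds for the round complexity, however large the finite value of $\ell$ is.

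Theorem \ref{thm:class} compares growth exponents only. We leave open whether the comparison holds at each accuracy.
\begin{center}
For a fixed class of finite dimension, do $\N(\D,\eps)$ and $\Sz(\D,\eps)$ agree at every $\eps$,\\ up to polylogarithmic factors in their values and in the accuracy?
\end{center}

\appendix

\section{Proof of Theorem \ref{thm:sandwich}}\label{app:sandwich}

\paragraph{The first inequality.}
Take an $\alpha$-shattered tree $(d_t,s_t)$ of depth $n$ and a deterministic generator. If $q_t(d_t)\le s_t$, set $\sigma_t=+1$ and reply with $d_t$. Otherwise set $\sigma_t=-1$ and reply with $1-d_t$. The resulting path can be computed before the game starts. For the target $p_\sigma$, all $n$ replies are legal because $\alpha>\eps$.

For a randomized generator, draw $\sigma$ uniformly and use the target $p_\sigma$. The discriminator scans the nodes of the path once, in order. At node $t$, it rejects the current proposal $q$ if $\sigma_t(q(d_t)-s_t)\le0$, replying with $d_t$ if $\sigma_t=+1$ and with $1-d_t$ if $\sigma_t=-1$. Otherwise it moves to the next node with the same proposal. After the last node it plays in any legal way. The proposal examined at node $t$ is independent of $\sigma_t$ given $\sigma_{<t}$. So each node causes a rejection with probability at least $1/2$.

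\paragraph{The second inequality.}
Assume $\SM_\eps(\Delta)<\infty$. The generator maintains a set $V$ containing $p^\star$, starting from $V=\Delta$. Let $k=\SM_\eps(V)$. Since $V$ does not have depth $k+1$, there is $q\in\Delta_f$ such that no cut with $a(q)\ge\eps$ leaves a set $V_a$ of depth $k$. The generator proposes $q$. On a reply $d$, it takes $a=(d,q(d)+\eps)$ and replaces $V$ by $V_a$. Then $p^\star\in V_a$ and $\SM_\eps(V_a)<k$. A nonempty set has nonnegative dimension, so there are at most $\SM_\eps(\Delta)$ rejections.

\paragraph{The third inequality.}
We first replace the adversary of Definition \ref{def:sm} by a random one that does not look at the proposal. For a finitely supported distribution $\mu$ on cuts, write $\mu(p)=\E_{a\sim\mu}[a(p)]$.

\begin{lemma}[Minimax]\label{lem:minimax}
Let $\C$ be a set of cuts such that every $q\in\Delta_f$ has $a(q)\ge\eps$ for some $a\in\C$. Then some finitely supported distribution $\mu$ on $\C$ satisfies $\mu(p)\ge\eps/2$ for all $p\in\Delta$.
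\end{lemma}

\begin{proof}
Suppose not. By linearity, for every such $\mu$ there is a point $x$ with $\mu(\delta_x)<\eps/2$. We apply von Neumann's minimax theorem in two ways.

First, the points of $\X$ induce finitely many violation vectors on a finite set $\C'\subseteq\C$. So some $q\in\Delta_f$ has $a(q)\le\eps/2$ for all $a\in\C'$.

Second, let $q_1,\dots,q_j\in\Delta_f$. The bounded set of vectors $\{(a(q_i))_{i\le j}:a\in\C\}$ has a finite subset that is $\eps/4$-dense in the maximum norm. Every mixture of the $q_i$ violates one of the corresponding cuts by at least $3\eps/4$. So some finitely supported $\mu$ on $\C$ has $\mu(q_i)\ge3\eps/4$ for all $i\le j$.

Alternating these two steps gives $q_1,\mu_1,q_2,\mu_2,\dots$ with
\[
\mu_j(q_i)\ge3\eps/4\quad\text{for }i\le j,\qquad\mu_j(q_i)\le\eps/2\quad\text{for }i>j.
\]
Run binary search for a uniformly random $i\in[2^n]$. Let $j_t$ be the $t$-th splitting index, and let $\sigma_t=+1$ if $i\le j_t$ and $\sigma_t=-1$ otherwise. The signs are independent and uniform, $j_t$ is determined by $\sigma_{<t}$, and
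\[
\sigma_t\big(\mu_{j_t}(q_i)-5\eps/8\big)\ge\eps/8.
\]
Given $i$, draw cuts $(d_t,s_t)\sim\mu_{j_t}$ independently. Then $\sigma_t$ is independent of $\sigma_{<t}$ and the first $t$ cuts. In particular $\E[\sigma_t(s_t-5\eps/8)]=0$, and therefore
\[
\frac{n\eps}8\le\E\sum_{t=1}^n(-\sigma_t)q_i(d_t)\le\E\max_{x\in\X}\sum_{t=1}^n(-\sigma_t)d_t(x)\le\E\max_{|I|\le\ell}\sum_{t=1}^n(-\sigma_t)e^I_t.
\]
The last step is Lemma \ref{lem:experts} for the class $\X$. For each $I$, the final sum is a martingale with increments bounded by $1$. The sub-Gaussian maximal inequality bounds the right side by $\sqrt{2n\ell\ln(n+1)}$. This is a contradiction for large $n$.
\end{proof}

Suppose that $\Delta$ has depth $T\ge1$. We construct random sets $V_0=\Delta,V_1,\dots,V_T$, where $V_t$ has depth $T-t$. Given $V_{t-1}$, apply Lemma \ref{lem:minimax} to the set of cuts $a$ for which $(V_{t-1})_a$ has depth $T-t$. Call the resulting distribution $\mu_t$, chosen as a function of $V_{t-1}$. Draw $a_t^+$ and $a_t^-$ independently from $\mu_t$, and then draw an independent uniform sign $\sigma_t$. Set
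\[
a_t=a_t^{\sigma_t},\qquad a_t'=a_t^{-\sigma_t},\qquad V_t=(V_{t-1})_{a_t}.
\]
Finally, choose $p\in V_T$ as a function of $a_1,\dots,a_T$. The whole probability space is finite.

By construction, $a_t(p)\le0$ for every $t$. Given $a_1,\dots,a_T$, the unused cut $a'_t$ still has law $\mu_t$. Hence
\begin{equation}\label{eq:ghost}
\E\sum_{t=1}^Ta'_t(p)\ge\frac{\eps T}2.
\end{equation}

We now show that $p$ can strongly violate only a few of the unused cuts. For $\beta>0$, let $K_\beta=|\{t:a_t'(p)>\beta\}|$ and $R_\beta=\sfat_{\beta/2}(\Delta)$. We claim that
\begin{equation}\label{eq:few}
\E K_\beta\le\log_2\binom{2T}{\le R_\beta}.
\end{equation}
View each $p'\in\Delta$ as a partial function on cuts, equal to $0$ if $a(p')\le0$ and to $1$ if $a(p')>\beta$. A tree shattered by this class becomes a $\beta/2$-shattered tree when we replace each cut $(d,s)$ by $(d,s-\beta/2)$ and exchange the two children of each node. So the class has Littlestone dimension at most $R_\beta$.

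Run its experts with $|I|\le R_\beta$ on the sequence $a_1^+,a_1^-,\dots,a_T^+,a_T^-$. Let $b_t^+$ and $b_t^-$ be the outputs of expert $I$ on the $t$-th pair, and define
\[
W_I=\prod_{t=1}^T\big(1+\sigma_t(b_t^--b_t^+)\big).
\]
Both outputs are determined before $\sigma_t$ is drawn, so $W_I\ge0$ and $\E W_I=1$. By Lemma \ref{lem:experts}, on every outcome some expert agrees with the partial function of $p$. For this expert $b_t^{\sigma_t}=0$ for all $t$, so its $t$-th factor is $1+b_t^{-\sigma_t}$. This factor is at least $1$, and it equals $2$ whenever $a'_t(p)>\beta$. Thus $2^{K_\beta}\le\sum_IW_I$. Taking expectations and using Jensen's inequality proves \eqref{eq:few}.

Let $\beta_j=2^{j-2}\eps$. Every real number $z$ satisfies $z\le\beta_0+\sum_{j\ge0}\beta_j\mathbf 1\{z>\beta_j\}$. By \eqref{eq:few} and \eqref{eq:binom} with $\theta=4^{-(j+2)}$,
\[
\E K_{\beta_j}\le2(j+2)R_{\beta_j}+3\cdot4^{-(j+2)}T.
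\]
Substituting both bounds in \eqref{eq:ghost} gives
\[
\frac{\eps T}2\le\frac{\eps T}4+\frac{3\eps T}{32}+\frac\eps2\sum_{j\ge0}(j+2)2^jR_{\beta_j}.
\]
Therefore $T\le\frac{16}5\sum_{j\ge0}(j+2)2^j\,\sfat_{2^{j-3}\eps}(\Delta)$, which proves the third inequality. \qed

\section{Proof of Lemma \ref{lem:random}}\label{app:random}

We use the experts $e^I$ of the class $\X$. Put $\rho=\ell/n$. Let $\nu$ choose $I\subseteq[n]$ with $|I|\le\ell$ with probability proportional to $\rho^{|I|}$. The normalizing constant is at most $(1+\rho)^n\le e^\ell$, so $\nu(I)\ge e^{-\ell}\rho^{|I|}$.

Fix the sequence, the point $x$, and $\delta\in(0,1]$. Let $\lambda=\min\{1,\rho/\delta\}$. We compare $\nu$ with a random set $I^\star$ that is generated with knowledge of $x$. Run an expert, and call round $t$ \emph{bad} if its default label differs from $d_t(x)$. In each bad round, flip with probability $\lambda$, independently of the past. Let $I^\star$ be the set of flips.

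The point $x$ stays in the expert's class, so $|I^\star|\le\ell$. Hence the expected number of bad rounds is $\E|I^\star|/\lambda\le\ell/\lambda$. The expert disagrees with $x$ only in bad rounds without a flip. If $\lambda=1$ there are no such rounds, and otherwise $\ell/\lambda=\delta n$. By Markov's inequality, $\|e^{I^\star}-x\|^2\le2\delta$ with probability at least $1/2$.

For every $I$ with $|I|\le\ell$,
\[
\Pr[I^\star=I]\le\lambda^{|I|}\le\delta^{-\ell}\rho^{|I|}\le(e/\delta)^\ell\,\nu(I).
\]
Taking $\delta=u/2$, we obtain for every $u\in(0,1]$ that
\[
\nu\big\{I:\|e^I-x\|^2\le u\big\}\ge\frac12\Big(\frac u{2e}\Big)^\ell\ge\Big(\frac u{4e}\Big)^\ell.
\]
All distances are at most $1$, so
\[
\E\min_{m\le M}\|e_m-x\|^2\le\int_0^\infty\exp\Big(-M\Big(\frac u{4e}\Big)^\ell\Big)\,du=4e\,\Gamma(1+1/\ell)\,M^{-1/\ell}\le11M^{-1/\ell}.
\]
The last step uses $\Gamma\le1$ on $[1,2]$. \qed

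\section{Proof of the Upper Bound in Theorem \ref{thm:main} for $\ell=1$}\label{app:one}

Identify equivalent points. Since $\ell=1$, one of the two sides of each test contains at most one point. So each rejection names a point $x$ and is of one of two kinds. An \emph{up} reply says that $p^\star(x)>q(x)+\eps$, and a \emph{down} reply says that $p^\star(x)<q(x)-\eps$.

The generator keeps bounds $w\le p^\star\le u$ on the point masses, starting from $w=0$ and $u=\infty$. It always proposes some $q$ with $w\le q\le u$. After an up reply it sets $w(x)=q(x)+\eps$, and after a down reply it sets $u(x)=q(x)-\eps$. Each up reply lowers $S=1-\sum_xw(x)\ge0$ by at least $\eps$, so there are at most $1/\eps$ of them. A down reply at $x$ requires the \emph{excess} $q(x)-w(x)$ to be larger than $\eps$.

If $\X$ is infinite, the generator spreads the mass $S$ uniformly over $\lceil1/\eps\rceil$ points. Then no down reply occurs.

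If $\X$ is finite, let $L=u-w$. The sum $\sum_xL(x)$ never increases. While it is at least $2$, the generator proposes
\[
q(x)=w(x)+\min\{L(x)/2,\tau\},
\]
where $\tau\ge0$ makes the total mass one. Such a $\tau$ exists because $\sum_xL(x)/2\ge1\ge S$.

Consider the first down reply at a point $x$ in this phase. Let $k_x$ be the number of points with $u=\infty$ just before that reply. All these points have excess $\tau$, so the excess at $x$ is at most $1/k_x$. After any down reply at $x$, the value $L(x)$ is at most the excess in that round, and so all later excesses at $x$ in this phase are at most half of it. An $i$-th down reply at $x$ therefore requires $2^{i-1}k_x<1/\eps$. The integers $k_x$ are distinct for distinct $x$. So this phase has at most $\sum_{i\ge1}2^{1-i}/\eps=2/\eps$ down replies.

Once $\sum_xL(x)<2$, the generator proposes any distribution between $w$ and $u$. Each further rejection lowers $\sum_xL(x)$ by at least $\eps$, so there are at most $2/\eps$ of them. The total is at most $5/\eps$. \qed

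\section{Proof of the Lower Bounds and Tightness in Theorem \ref{thm:main}}\label{app:lower}

\paragraph{The lower bound for every class.}
Take a $\D$-valued tree of depth $\ell$ that is shattered by $\X$, and let $x_\tau$ realize the path $\tau\in\{\pm1\}^\ell$. Let $K=\lceil\log_4(1/(2\eps))\rceil\ge1$. Stack $K$ copies of the tree, so that a path consists of blocks $\tau^1,\dots,\tau^K$. Assign to this path the distribution
\[
p=\sum_{i=1}^K\beta_i\delta_{x_{\tau^i}},\qquad\beta_i=3\cdot4^{-i}\ \ (i<K),\qquad\beta_K=4^{1-K}.
\]
At a node of block $i$ with test $d$, use the threshold $s=\sum_{h<i}\beta_hd(x_{\tau^h})+2\cdot4^{-i}$. It depends only on $d$ and the earlier blocks.

If $i<K$, the later blocks have total mass $4^{-i}$. So $p(d)-s\ge4^{-i}$ when $d(x_{\tau^i})=1$, and $p(d)-s\le-4^{-i}$ otherwise. If $i=K$, then $p(d)-s=\pm2\cdot4^{-K}$, again with the correct sign. The tree is therefore shattered at scale $2\cdot4^{-K}>\eps$. Theorem \ref{thm:sandwich} gives $\N(\D,\eps)\ge\ell K$.

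\paragraph{The class $\D_\ell^-$.}
Let $\X=\{0,1\}^\ell$, and let $\D^-_\ell$ consist of the coordinates and their complements. Its dual Littlestone dimension is $\ell$. The generator keeps an interval for each marginal of the target, starting from $[0,1]$. It proposes the product distribution whose marginals are the midpoints. Each rejection halves one interval, and an interval of length at most $2\eps$ cannot cause a rejection. This gives $\N(\D^-_\ell,\eps)\le\ell\lceil\log_2(1/(2\eps))\rceil$.

\paragraph{The class $\D_\ell^+$.}
Finite geometries are a classical source of lower bounds in discrepancy theory \citep{matousek}. Let $\X$ be the disjoint union of the spaces $\mathbb F_b^\ell$ over $b=2,4,8,\dots$. Let $\D^+_\ell$ consist of the indicators of affine hyperplanes in these spaces, their complements, and the two constant functions.

The dual Littlestone dimension is at least $\ell$, because $\mathbb F_2^\ell$ gives a copy of $\D_\ell^-$. Conversely, consider a shattered tree. Constants cannot appear in it. After exchanging children where necessary, we may assume that every node is the indicator of a hyperplane. Along the path of all $+1$'s, the successive intersections of these hyperplanes form a strictly decreasing chain of nonempty affine subspaces. The first has dimension $\ell-1$, so the depth is at most $\ell$.

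The case $\ell=1$ follows from a lemma that we will use again.

\begin{lemma}[Infinite Classes]\label{lem:infinite}
If $\D$ is infinite and $\ell<\infty$, then $\sfat_{1/(2m)}(\Delta)\ge m$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
Identify equivalent points. The domain remains infinite, because $\D$ is infinite. Choose an infinite $V\subseteq\X$ with $\Ld(V)$ as small as possible. No test splits $V$ into two infinite parts, since both parts would then have dimension $\Ld(V)$. Call a test \emph{small} if it equals $1$ on only finitely many points of $V$. Every test or its complement is small, and any two points are separated by a test. So all points of $V$ but at most one satisfy $d(x)=1$ for some small $d$.

We can therefore choose points $x_i\in V$ and small tests $d_i$ with $d_i(x_i)=1$ and $d_i(x_j)=0$ for $j>i$. By Ramsey's theorem, we may assume that $d_j(x_i)$ has the same value for all $i<j$. If this value were $1$, binary search would give shattered trees of every depth. So $d_i(x_j)=\mathbf 1\{i=j\}$.

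For $\sigma\in\{\pm1\}^m$ and each $t\in[m]$, let $p_\sigma$ put mass $1/m$ on $x_{2t}$ if $\sigma_t=+1$, and on $x_{2t-1}$ otherwise. These distributions shatter, at scale $1/(2m)$, the tree with the pair $(d_{2t},1/(2m))$ at every node of level $t$.
\end{proof}

With $m=\lceil1/(2\eps)\rceil-1$, the lemma gives $\N(\D_1^+,\eps)\ge m\ge1/(4\eps)$.

Now let $\ell\ge2$ and $m=\lfloor(50\eps)^{-r}\rfloor$. If $m<2^{14}$, then $\eps^{-r}$ is bounded by a universal constant, and the bound $\N\ge\ell$ proved above suffices. So assume $m\ge2^{14}$. Choose a power of two $b$ with
\[
e(128m)^{1/\ell}\le b<2e(128m)^{1/\ell}.
\]
Then $b^\ell\ge128me^\ell$ and $b\le64m^{1/\ell}\le m/2$. Set
\[
n=\ell m,\qquad v=\frac1b\Big(1-\frac1b\Big)\ge\frac1{2b},\qquad\eta=\frac1{\sqrt{vm}}\le1.
\]

Draw $(u_t,c_t)\in\mathbb F_b^\ell\times\mathbb F_b$ and signs $\sigma_t$ for $t\in[n]$, all independent and uniform. Let $d_t\in\D_\ell^+$ be a test that equals $\mathbf 1\{\langle u_t,x\rangle=c_t\}$ on $\mathbb F_b^\ell$. If $u_t=0$, we take a constant test. For each $t$, the values $d_t(x)$ with $x\in\mathbb F^\ell_b$ are pairwise independent with mean $1/b$. Put $\varphi_t=d_t-1/b$, and define the Riesz product $w$ and its averages by
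\[
w(x)=\prod_{t=1}^n\big(1+\eta\sigma_t\varphi_t(x)\big)>0,\qquad Z=b^{-\ell}\sum_{x\in\mathbb F_b^\ell}w(x),\qquad Y_t=b^{-\ell}\sum_{x\in\mathbb F_b^\ell}\sigma_t\varphi_t(x)w(x).
\]
Let $p$ be the distribution on $\mathbb F^\ell_b$ proportional to $w$. Then $\sigma_t(p(d_t)-1/b)=Y_t/Z$.

Given $\sigma$, the summands of $Z$ are pairwise independent with mean $1$, and those of $Y_t$ are pairwise independent with mean $\eta v$. These means do not depend on $\sigma$, so in each sum the summands are uncorrelated. Their second moments satisfy
\[
\E[w(x)^2]=(1+\eta^2v)^n\le e^\ell,\qquad\E[\varphi_t(x)^2w(x)^2]=\big(v+\eta^2\E[\varphi_t(x)^4]\big)(1+\eta^2v)^{n-1}\le2ve^\ell.
\]
Chebyshev's inequality now gives
\[
\Pr[Z>2]\le\frac{e^\ell}{b^\ell}\le\frac1{16},\qquad\Pr\Big[Y_t<\frac{\eta v}2\Big]\le\frac{8e^\ell}{\eta^2v\,b^\ell}=\frac{8me^\ell}{b^\ell}\le\frac1{16}.
\]
Let $\alpha=\eta v/4$. Then
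\[
\alpha\ge\frac1{4\sqrt{2bm}}\ge\frac{m^{-1/r}}{46}>\eps.
\]
Each round satisfies $\sigma_t(p(d_t)-1/b)\ge\alpha$ with probability at least $7/8$. By Markov's inequality, with probability at least $1/2$ this holds in at least $3n/4$ rounds.

Let $R=\sfat_\alpha(\Delta)$. View each $p'\in\Delta$ as a partial function on tests, equal to $1$ if $p'(d)\ge1/b+\alpha$ and to $0$ if $p'(d)\le1/b-\alpha$. This class has Littlestone dimension at most $R$. Run its $\binom n{\le R}$ experts on $d_1,\dots,d_n$, and read the outputs $1$ and $0$ as the guesses $+1$ and $-1$. The guesses do not depend on $\sigma$. By Lemma \ref{lem:experts}, with probability at least $1/2$ one expert is right in at least $3n/4$ rounds. Lemma \ref{lem:guess} and \eqref{eq:binom} with $\theta=1/16$ give
\[
n\le8\ln2+8R\ln16+n/2.
\]
So $n\le12+45R$. Since $n=\ell m\ge2^{15}$, we get $R\ge\ell m/57$. By Theorem \ref{thm:sandwich}, $\N(\D^+_\ell,\eps)\ge R\ge c\,\ell\,\eps^{-r}$ for a universal $c>0$. \qed

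\section{Proof of Theorem \ref{thm:class}}\label{app:class}

In this appendix, implied constants may depend on $\D$, and $\eps$ and $\alpha$ are sufficiently small. Let $\rho_{\N}$, $\rho_{\Sz}$ and $\rho_{\sfat}$ be the limit superior, as $\eps\to0$, of $\log f(\eps)/\log(1/\eps)$ for $f(\eps)=\N(\D,\eps)$, $\Sz(\D,\eps)$ and $\sfat_\eps(\Delta)$, respectively. Lemma \ref{lem:infinite} and Theorem \ref{thm:hull} give $1\le\rho_{\sfat}\le r$. We show that $\rho_{\N}\le\rho_{\sfat}\le\rho_{\Sz}\le\rho_{\N}$.

We use three classical facts. The dual VC dimension of $\D$ is at most $\ell$, so its VC dimension $h$ is less than $2^{\ell+1}$ \citep{assouad}. By the Sauer--Shelah lemma, $\D$ induces at most $(n+1)^h$ patterns on $n$ points. Every distribution in $\Delta_f$ is within $\eps$ in $\IPM$ of one supported on $O(\eps^{-2}\log(1/\eps))$ points \citep{vc}.

By Theorems \ref{thm:sandwich} and \ref{thm:hull}, some generator with proposals in $\Delta_f$ always wins. So every $p\in\Delta$ is within $\eps$ of a member of $\Delta_f$. It follows that
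\begin{equation}\label{eq:crude}
\Sz(\D,2\eps)=O(\eps^{-3}).
\end{equation}

\paragraph{Proof that $\rho_{\N}\le\rho_{\sfat}$.}
Let $s>\rho_{\sfat}\ge1$. Then $\sfat_\beta(\Delta)=O(\beta^{-s})$ uniformly over $\beta>0$. Since $\sum_j(j+2)2^{j(1-s)}$ converges, Theorem \ref{thm:sandwich} gives $\N(\D,\eps)=O(\eps^{-s})$.

\paragraph{Proof that $\rho_{\sfat}\le\rho_{\Sz}$.}
Take an $\alpha$-shattered tree of depth $n$. Let $k=\Sz(\D,\alpha/4)$ and $K=\lceil4k/\alpha\rceil$. For each path $\sigma$, approximate $p_\sigma$ within $\alpha/4$ by a distribution on at most $k$ points, and round its weights down to multiples of $1/K$. Replace each point by an expert that agrees with it along the path. The result is a predictor $g$ with $|g_t-p_\sigma(d_t)|\le\alpha/2$ for all $t$, so $\operatorname{sign}(g_t-s_t)=\sigma_t$ for all $t$.

A given predictor has this last property on at most one path. Counting the predictors gives
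\[
2^n\le\big((n+1)^\ell(K+1)\big)^k.
\]
By Theorem \ref{thm:hull} and \eqref{eq:crude}, both $n$ and $K$ are polynomially bounded in $1/\alpha$. Hence $\sfat_\alpha(\Delta)=O(\Sz(\D,\alpha/4)\log(1/\alpha))$.

\paragraph{Proof that $\rho_{\Sz}\le\rho_{\N}$.}
We apply the pigeonhole argument of \citet{beck} to transcripts of the game. Fix a deterministic generator that suffers at most $N=\N(\D,\eps)$ rejections. Let $p=\sum_{i=1}^np_i\delta_{x_i}$ with $n=O(\eps^{-3})$. Choose a set $\D_0\subseteq\D$, closed under complements, that contains one test for each pattern on $x_1,\dots,x_n$. For $B\subseteq[n]$, define
\[
m_B=\sum_{i\in B}p_i,\qquad p|_B=\sum_{i\in B}p_i\delta_{x_i},\qquad p_B=p|_B+(1-m_B)\delta_{x_1}\in\Delta_f.
\]
Run the generator against the target $p_B$, replying by a fixed rule with tests from $\D_0$ for as long as one is legal. This gives a transcript of at most $N$ tests. The transcript determines the last proposal, which is within $\eps$ of $p_B$ on $\D_0$. If $B$ and $B'$ have the same transcript, then $p_B$ and $p_{B'}$ are within $2\eps$ on $\D_0$. Both are supported on $x_1,\dots,x_n$, so $\IPM(p_B,p_{B'})\le2\eps$.

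Group the sets $B$ by their transcript and by $\lfloor m_B/\eps\rfloor$. The number of groups is at most
\[
\big((n+1)^h+1\big)^N(1+1/\eps).
\]
This is less than $e^{n/8}$ whenever $n>C_0N\log(1/\eps)$, for a constant $C_0$ depending on $\D$. In that case some group has more than $2^ne^{-n/8}$ members. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ members. So the group contains two sets $B,B'$ at distance more than $n/4$, and we may assume that $|B'\setminus B|>n/8$.

The measure $p'=p+p|_B-p|_{B'}$ is nonnegative and is supported on at most $7n/8$ points. Its total mass is within $\eps$ of $1$, and $|p'(d)-p(d)|\le3\eps$ for every test $d$. Normalizing it gives a distribution within $4\eps$ of $p$.

Now take any target, and apply \eqref{eq:crude} to it. Repeat the reduction above until at most $C_0N\log(1/\eps)$ points remain. This takes $O(\log(1/\eps))$ steps. Therefore, for a constant $C_1$ depending on $\D$,
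\[
\Sz\big(\D,\,C_1\eps\log(1/\eps)\big)\le C_0\,\N(\D,\eps)\log(1/\eps).
\]
The logarithmic factors do not affect the exponents, so $\rho_{\Sz}\le\rho_{\N}$. \qed

\end{document}
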